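\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathrsfs,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}

\title{\LARGE \bf An Elementary Proof of Safety for Reinforcement Learning
with Stochastic Stopping Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Mazumdar, Wisniewski and
Bujorianu: with probability at least $1-2w$, their $p$-safe reinforcement
learning algorithm applies only safe policies. The proof consists of one
estimate of a binomial point probability and one weighted sum of the
constraints of the algorithm's linear program. It invokes no concentration
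inequality and constructs no auxiliary Markov decision process. With the same
algorithm, constants and assumptions, it lowers the failure probability from
$2w$ to $w^2/(4|\A|)$, where $\A$ is the action set.
\end{abstract}

\section{Introduction}
A reinforcement learning (RL) agent that controls a safety-critical system has
to respect its safety constraint while the dynamics are still unknown. In a
reach-avoid task, the constraint is that a forbidden set be hit before a target
set with probability at most $p$. For finite Markov decision processes (MDPs),
Mazumdar, Wisniewski and Bujorianu \cite{mwb24} proposed an algorithm that
solves a linear program (LP) in each episode. Their main result
\cite[Theorem~2]{mwb24} is that, with high confidence, the resulting policies
meet the constraint. We prove this result from first principles.

\par\textit{Related literature:}
The LP approach to $p$-safety of a known MDP is developed in \cite{wb23}. For
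unknown constrained MDPs with a fixed horizon, optimistic LPs are studied in
\cite{efroni}, and \cite{liu,bura,yu} make the cost pessimistic to avoid all
constraint violations. The closest predecessor of \cite{mwb24} is \cite{bura}.
The sequel \cite{mwb26} allows non-terminal forbidden states and follows the
safety argument of \cite{mwb24}.

\par The safety proofs in \cite{mwb24,bura,yu} have two common steps. First,
the confidence set is justified by the empirical Bernstein inequality of
\cite{mp}, whose proof combines Bennett's inequality with a concentration
theorem for self-bounding functions. Second, the LP solution is interpreted as
the occupation measure of an optimistic MDP, and the difference between the
true and optimistic values is unrolled along the trajectories of that MDP.

\par The tools that we use instead are classical. Comparing a binomial
probability with its value at the empirical frequency is the method of types
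\cite[Ch.~11]{ct}. The integral estimate in Lemma~\ref{lem:conf} is a local
form of Pinsker's inequality \cite{gms}, and such inequalities are known to
give Bernstein-type intervals, see \cite{seldin}. Drawing the samples in
advance is a standard device \cite{ls}. Pairing flow constraints with a value
function is the weak duality computation for MDPs \cite{altman}. It is the LP
counterpart of the value difference lemma, and a discounted version can be
found in \cite{wei}.

\par\textit{Contributions:}
Our contribution is to show that a few lines of each of these computations
give the whole theorem.
\begin{itemize}
\item We observe that the confidence radius of \cite{mwb24} is wide enough for
a union bound over \emph{every possible value of the counters}. Tail bounds
and variance estimates are then unnecessary. It is enough that a binomial point
probability is at most one.
\item We read the safety bound directly from the LP constraints. The optimistic
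MDP, its two safety functions, the identification of its occupation measure
and the recursion up to its stopping time all drop out.
\item As by-products, we obtain a smaller failure probability and show that
the safety margin in the LP can be divided by three.
\end{itemize}

\par Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:main} recalls
the algorithm and contains the complete proof. Section~\ref{sec:example}
checks the key identity on a small example, and Section~\ref{sec:conclusion}
concludes.

\section{Background and Problem Formulation}\label{sec:setup}
The setting is that of \cite{mwb24}. An MDP has a finite state set $\X$, a
finite action set $\A$, rewards $r(x,a)$ and unknown transition probabilities
$P(x,a,y)$. The set $\X$ is the disjoint union of a target set $E$, a forbidden
set $U$ and a taboo set $H$. The process $(X_t)$ starts at a given
$\bar x\in H$ and stops at $\tau=\tau_{E\cup U}$, where $\tau_B$ is the first
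hitting time of $B$. A policy $\pi$ assigns to each $x\in H$ a distribution
$\pi(\cdot|x)$ on $\A$. We write $\mathbb P^x_\pi$ and $\mathbb E^x_\pi$ for
probability and expectation under $\pi$ when $X_0=x$, and we put
$\kappa(x,a)=\sum_{y\in U}P(x,a,y)$. Sums over $(x,a)$ range over $H\times\A$.

\begin{defn}[$p$-safety]
The safety function of $\pi$ is
\[
S^P_\pi(x)=\mathbb P^x_\pi[\tau_U<\tau_E].
\]
Given $p\in(0,1)$, the policy $\pi$ is safe if $S^P_\pi(\bar x)\le p$.
\end{defn}

\begin{assum}\label{as:time}
A constant $\mathscr T$ is known such that $\tau\le\mathscr T$ almost surely
under every policy.
\end{assum}

\begin{assum}\label{as:proxy}
A \emph{proxy set} $U'\subseteq H$ is known, that is, a set such that
$\kappa(x,a)=0$ for all $x\in H\setminus U'$ and $a\in\A$. For each $x\in U'$,
a \emph{safe action} $a^{safe}(x)$ with $\kappa(x,a^{safe}(x))=0$ is known.
\end{assum}

\par Assumption~\ref{as:time} restates Assumptions 1 and 2 of \cite{mwb24}.
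Assumption~\ref{as:proxy} describes the input of the baseline policy in
\cite[Theorem~1]{mwb24}. The set $H$ itself is always a proxy set.

\par\textbf{Problem $\mathcal P$:} Over $K$ episodes, each started at $\bar x$,
the learner seeks to maximize the expected reward collected before $\tau$,
while using a safe policy in every episode. The theorem under study concerns
the latter requirement.

\section{Safe Policy Learning}\label{sec:main}

\subsection{Probabilistic Safety:}
We use two immediate properties of the safety function. It takes values in
$[0,1]$, and conditioning on the first transition gives, for $x\in H$,
\begin{equation}\label{eq:first}
S^P_\pi(x)=\sum_{a}\pi(a|x)\Big[\kappa(x,a)
 +\sum_{y\in H}P(x,a,y)S^P_\pi(y)\Big].
\end{equation}

\subsection{$p$-Safe Learning Algorithm (Algorithm 1):}
Fix $w\in(0,1)$ and let $L=\log(2|\X||\A|K/w)$. Let $N_k(x,a)$ and
$N_k(x,a,y)$ count the occurrences of $(x,a)$ and $(x,a,y)$ before episode $k$.
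With $n=N_k(x,a)$, define
\begin{align*}
\hat P_k(x,a,y)&=\frac{N_k(x,a,y)}{n\vee1},\\
\epsilon_k(x,a,y)&=\sqrt{\frac{4\hat P_k(1-\hat P_k)L}{n\vee1}}
 +\frac{14L}{3((n-1)\vee1)},
\end{align*}
where $\hat P_k$ is evaluated at $(x,a,y)$. Further, let
\begin{align*}
\hat\kappa_k(x,a)&=\textstyle\sum_{y\in U}\hat P_k(x,a,y),\\
\hat\epsilon_k(x,a)&=\textstyle\sum_{y\in\X}\epsilon_k(x,a,y).
\end{align*}
The LP of episode $k$ has variables $\beta(x,a,y)\ge0$ indexed by
$H\times\A\times\X$. With the abbreviation
$\gamma(x,a)=\sum_{y\in\X}\beta(x,a,y)$, it maximizes
$\sum_{x,a}\gamma(x,a)(r(x,a)+\hat\epsilon_k(x,a))$ subject to
\begin{gather}
\sum_a\gamma(y,a)-\sum_{x,a}\beta(x,a,y)=\mathbf 1\{y=\bar x\},
 \label{eq:flow}\\
|\beta(x,a,y)-\gamma(x,a)\hat P_k(x,a,y)|\le\gamma(x,a)\epsilon_k(x,a,y),
 \label{eq:box}\\
\sum_{x,a}\gamma(x,a)\big(\hat\kappa_k(x,a)+3\hat\epsilon_k(x,a)\big)\le p.
 \label{eq:budget}
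\end{gather}
Here \eqref{eq:flow} is imposed for all $y\in H$, and \eqref{eq:box} for all
$(x,a,y)$. A feasible point determines a policy $\pi$ by
\begin{equation}\label{eq:policy}
\pi(a|x)\sum_{a'}\gamma(x,a')=\gamma(x,a),
\end{equation}
with $\pi(\cdot|x)$ arbitrary where the sum vanishes.

\par When the LP is infeasible, a baseline policy $\pi^S$ is applied. At each
$x\in U'$, it selects $a^{safe}(x)$ with probability $q\ge1-p/\mathscr T$. Its
other choices play no role below.

\begin{algorithm}
\caption{$p$-safe RL algorithm of \cite{mwb24}}
\begin{algorithmic}[1]
\For{$k=1,\dots,K$}
\If{the LP \eqref{eq:flow}--\eqref{eq:budget} is feasible}
\State Obtain $\pi_k$ from a maximizer by \eqref{eq:policy}
\Else
\State $\pi_k\gets\pi^S$
\EndIf
\State Run $\pi_k$ from $\bar x$ until $\tau$ and update the counters
\EndFor
\end{algorithmic}
\end{algorithm}

\par We first show that the estimates are accurate.

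\begin{lem}\label{lem:conf}
With probability at least $1-w^2/(4|\A|)$, for all $k\le K$ and
$(x,a,y)\in H\times\A\times\X$,
\begin{equation}\label{eq:good}
|P(x,a,y)-\hat P_k(x,a,y)|\le\epsilon_k(x,a,y).
\end{equation}
\end{lem}

\begin{proof}
Almost surely, no state occurs twice in an episode. Otherwise, the uniform
policy could repeat a cycle in $H$ any number of times with positive
probability, contrary to Assumption~\ref{as:time}. Hence $N_k(x,a)<K$. If
$N_k(x,a)=0$, then $\epsilon_k(x,a,y)>1$ and \eqref{eq:good} is trivial.

\par For each $(x,a)$, draw in advance an independent list of i.i.d.\ states
with law $P(x,a,\cdot)$, and let the $i$th use of $(x,a)$ lead to the $i$th
entry. This leaves the law of the process unchanged. Fix a tuple $(x,a,y,n,j)$
with $1\le n<K$ and $0\le j\le n$. Say that it \emph{occurs} if exactly $j$ of
the first $n$ entries of the list of $(x,a)$ equal $y$. This has probability
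$b(m)$, where
\[
m=P(x,a,y),\qquad b(t)=\binom nj t^j(1-t)^{n-j}.
\]
Put $u=j/n$, $v=u(1-u)$, $d=|m-u|$ and $c=4L/n$. Call the tuple \emph{bad} if
$d>\sqrt{cv}+c$. When the counters equal $n$ and $j$, the radius $\epsilon_k$
is at least $\sqrt{cv}+c$. Thus \eqref{eq:good} can fail only if some bad tuple
occurs.

\par Consider a bad tuple. If $m\in\{0,1\}$, then $b(m)=0$, as $u\ne m$.
Otherwise,
\begin{align*}
\log\frac1{b(m)}
&\overset{(a)}{\ge}\log\frac{b(u)}{b(m)}
 \overset{(b)}{=}n\int_u^m\frac{t-u}{t(1-t)}\,\mathrm dt\\
&\overset{(c)}{\ge}\frac{nd^2}{2(v+d)}
 \overset{(d)}{\ge}\frac{nc}{2}=2L.
\end{align*}
Inequality $(a)$ is $b(u)\le1$, and $(b)$ comes from differentiating $\log b$.
Inequality $(c)$ holds because $t(1-t)$ is $1$-Lipschitz on $[0,1]$, hence at
most $v+d$ between $u$ and $m$. For $(d)$, badness gives
$d^2\ge d\sqrt{cv}+dc\ge c(v+d)$.

\par There are at most $|\X|^2|\A|K^2$ tuples. So some bad tuple occurs with
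probability at most
\[
|\X|^2|\A|K^2e^{-2L}=\frac{w^2}{4|\A|}.
\]
\end{proof}

\par We can now prove the main result of \cite{mwb24}.

\begin{thm}\label{thm:main}
Under Assumptions \ref{as:time} and \ref{as:proxy}, with probability at least
$1-w^2/(4|\A|)\ge1-2w$, the policies of Algorithm~1 satisfy
\[
S^P_{\pi_k}(\bar x)\le p\qquad\text{for all }k=1,\dots,K.
\]
\end{thm}

\begin{proof}
Under $\pi^S$, a step from any state of $H$ enters $U$ with probability at most
$1-q$. Therefore
\[
S^P_{\pi^S}(\bar x)\le(1-q)\sum_{t\ge0}\mathbb P^{\bar x}_{\pi^S}[t<\tau]
\le(1-q)\mathscr T\le p.
\]

\par Now suppose that \eqref{eq:good} holds. Let $\beta$ be any feasible point
in episode $k$, let $\pi$ be its policy, and put $h=S^P_\pi$. Omitting the
arguments $(x,a)$ and $(x,a,y)$, we have
\begin{equation}\label{eq:key}
\begin{split}
h(\bar x)
&\overset{(a)}{=}\sum_{x,a}\Big[\gamma\,h(x)-\sum_{y\in H}\beta\,h(y)\Big]\\
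&\overset{(b)}{=}\sum_{x,a}\Big[\gamma\kappa
   +\sum_{y\in H}(\gamma P-\beta)\,h(y)\Big]\\
&\overset{(c)}{\le}\sum_{x,a}\gamma\,(\hat\kappa_k+2\hat\epsilon_k)
 \overset{(d)}{\le}p.
\end{split}
\end{equation}
Equality $(a)$ is \eqref{eq:flow} multiplied by $h(y)$ and summed over
$y\in H$. For $(b)$, multiply \eqref{eq:first} by $\sum_a\gamma(x,a)$ and use
\eqref{eq:policy}. For $(c)$, note that \eqref{eq:good} and \eqref{eq:box} give
\[
\kappa\le\hat\kappa_k+\sum_{y\in U}\epsilon_k,\qquad
\gamma P-\beta\le2\gamma\epsilon_k,
\]
while $0\le h\le1$ and $U\cap H=\emptyset$. Inequality $(d)$ follows from
\eqref{eq:budget}. Hence every $\pi_k$ is safe on the event of
Lemma~\ref{lem:conf}.
\end{proof}

\par The proof is complete. The next two remarks record by-products.

\begin{rem}
Theorem~\ref{thm:main} remains true with $\hat\epsilon_k$ in place of
$3\hat\epsilon_k$ in \eqref{eq:budget}. With $h=1$ on $U$ and $h=0$ on $E$, the
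bracket in the second line of \eqref{eq:key} equals
\[
\gamma\hat\kappa_k+\sum_{y\in\X}\gamma(P-\hat P_k)h(y)
 +\sum_{y\in H}(\gamma\hat P_k-\beta)h(y).
\]
If $N_k(x,a)\ge1$, the vectors $\gamma(P-\hat P_k)$ and
$\gamma\hat P_k-\beta$ sum to zero over $\X$ and have $\ell_1$-norm at most
$\gamma\hat\epsilon_k$. So each of the two sums is at most
$\gamma\hat\epsilon_k/2$. If $N_k(x,a)=0$, the bracket is at most
$\gamma\le\gamma\hat\epsilon_k$.
\end{rem}

\begin{rem}
Assumption~\ref{as:time} is used only for the baseline policy and for the
bound $N_k(x,a)<K$. Suppose instead that $H$ may contain cycles and that
episodes are cut off after $T$ steps. Then $N_k(x,a)<KT$, and
Lemma~\ref{lem:conf} holds with $KT$ in place of $K$ in $L$. The computation
\eqref{eq:key} is unchanged, so the LP policies are again safe.
\end{rem}

\section{Illustrating Example}\label{sec:example}
The following example shows what is saved by avoiding the optimistic MDP, whose
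transition probabilities are $\beta/\gamma$. Let $H=\{1\}$, $U=\{2\}$,
$E=\{3\}$, $\A=\{1,2\}$ and $p=0.5$. Let $P(1,1,\cdot)=(0,0.2,0.8)$ and
$P(1,2,\cdot)=(0,0,1)$, so that $\tau=1$. Suppose that
$\hat P_k(1,1,\cdot)=P(1,1,\cdot)$ and $\hat\epsilon_k(1,1)\le0.06$. The radius
$\eta=\epsilon_k(1,1,1)$ is the smallest of the three, so $0<\eta\le0.02$.
Consider
\[
\beta(1,1,\cdot)=\frac{(\eta,\ 0.2,\ 0.8-\eta)}{1-\eta},\qquad
\beta(1,2,\cdot)=0.
\]
This point satisfies \eqref{eq:flow} and \eqref{eq:box}, and the left side of
\eqref{eq:budget} is at most $0.38/0.98<p$. Its optimistic MDP has a self-loop
at state $1$ and thus violates Assumption~\ref{as:time}. A recursion along its
trajectories does not end after any fixed number of steps, and a passage to the
limit is required. In contrast, the identity in \eqref{eq:key} is a finite sum.
Here $h(1)=0.2$, and it reads
\[
0.2=\frac{0.2}{1-\eta}-\frac{\eta}{1-\eta}\cdot0.2 .
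\]

\section{Conclusion and Future Work}\label{sec:conclusion}
We have derived the safety guarantee of the $p$-safe RL algorithm from a bound
on binomial point probabilities and a weighted sum of the LP constraints. The
argument gives a higher confidence level and permits a smaller safety margin.
\par It remains to be seen how much the smaller margin improves the regret, and
whether the regret analysis of \cite{mwb26} can be shortened in a similar way.

\end{document}
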